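# Size-Neutral Efficiency Measurement: a Sharp Rigidity Theorem

Claude

*Autonomous unpublished manuscript*

ABSTRACT. – We study rules that draw a quantile frontier for firms with several inputs and outputs. A rule is assumed to be defined for all production processes whose conditional output laws are absolutely continuous, bounded and stochastically increasing in the inputs. It must respect free disposability, and its frontier must not recede when firms produce more. Suppose that, given the inputs, the proportion of firms below the frontier always lies in $[\ell,h]$, with $h-\ell<\min(\ell,1-h)$. We prove that the rule then follows a unique output index, the same for all processes, up to a proportion $h-\ell$ of the firms on each side. This bound and the condition for uniqueness are optimal. The index is Cobb-Douglas if the rule is free of units. It follows that a score with these monotonicity properties which is nearly uniform given the inputs is nearly the conditional rank of a fixed index.

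Key words: Efficiency Measurement; Quantile Frontiers; Multivariate Ranks; Stochastic Monotonicity.

## 1 Introduction

Since FARRELL [1957], a firm that turns inputs $x\in\mathbb R^p_+$ into outputs $y\in\mathbb R^q_+$ has been judged by its distance to the boundary of the production set. Data envelopment analysis (CHARNES, COOPER and RHODES [1978]) and the free disposal hull (DEPRINS, SIMAR and TULKENS [1984]) estimate this distance without prices or weights: the data decide how one output is traded against another. The partial frontiers of CAZALS, FLORENS and SIMAR [2002] and DAOUIA and SIMAR [2007] keep this feature, and gain robustness by leaving some firms beyond the frontier.

KOKIC, CHAMBERS, BRECKLING and BEARE [1997] ask that a performance measure run from 0 for the poorest firms to 1 for the best. They also ask that its distribution be the same at all input levels. ARAGON, DAOUIA and THOMAS-AGNAN [2006] add monotonicity in inputs and outputs and propose, for any $p$ and $q$, the score

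$$\alpha(x,y)=\mathrm{Prob}(Y\le y\mid X\le x).$$

They state that $\alpha(X,Y)$ is uniformly distributed. This is incorrect, even in their simulated single-output model (Subsection 5.1). The question behind their proposal remains, however. Is there a monotone efficiency percentile that has the same meaning for small and large firms and needs no prior weighting of the outputs? Is there one at least approximately?

We answer both questions for rules that are defined on all stochastically increasing processes with bounded, absolutely continuous outputs, and that never reward a firm for the progress of its competitors. Approximate calibration at a single quantile order already forces such a rule to follow an output index fixed in advance. We find the exact tolerance below which this index is uniquely determined, and the exact proportion of firms on which the rule may depart from it. Neither depends on $p$ or $q$, and no continuity of the rule is assumed. We also find the best possible calibration of rules which, like $\alpha$, use only ranks and treat the outputs alike.

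The closest earlier results belong to social choice. The theorem of ARROW [1951] and its quantitative versions (KALAI [2002], MOSSEL [2012]) assume that the comparison of two units does not depend on the other units. Such an independence condition also underlies the characterization of rating methods by SPRUMONT [2018] and the impossibility theorem of VAN VEELEN [2002] for volume indices. We assume none. The use of monotonicity in its place goes back to MULLER and SATTERTHWAITE [1977]. From this literature we borrow three devices: moving units to the top or the bottom, Condorcet cycles, and the separation argument that turns an invariant ordering into weights (see ROBERTS [1980]).

Axiomatic work on efficiency, such as BOL [1986] and CHAMBERS and MILLER [2014], starts from a technology and does not consider the distribution of the scores. The shortcomings of particular multi-criteria rankings are discussed by BOUYSSOU [1999], HAMEL and KOSTNER [2024] and WEI, DING, DAI and ZHU [2026]. We know of no published result that derives a fixed index from calibration.

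Section 2 sets out the requirements and Section 3 states the theorems. Section 4 draws practical consequences, Section 5 works out two examples, and Section 6 discusses the limits of the results. The proofs are in the Appendix.

## 2 Quantile Frontiers and Performance Measures

Inputs range over an open box $\mathcal X\subset(0,\infty)^p$ and outputs over $\mathcal Y=(0,\infty)^q$. Vector inequalities are componentwise, and $y<z$ means strict inequality in every component. A set $A\subset\mathcal Y$ is a *lower set* if $y\le z\in A$ implies $y\in A$. "Almost every" refers to Lebesgue measure unless another measure is named.

Let $\mathcal L$ be the set of absolutely continuous probability laws on $\mathcal Y$ with bounded support. Write $\mu\preceq\nu$ if there are $Y\sim\mu$ and $Y'\sim\nu$ with $Y\le Y'$. A *process* is a family $P=(\mu_x)_{x\in\mathcal X}$ in $\mathcal L$ such that $\mu_x\preceq\mu_{x'}$ whenever $x\le x'$. Here $\mu_x$ is the law of $Y$ given $X=x$, and the law of $X$ is held fixed. Write $P\preceq P'$ if $\mu_x\preceq\mu'_x$ for all $x$.

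**Frontier rules:** A frontier rule assigns to every process $P$ and every $x$ a lower set $A_P(x)$, the outputs lying below the quantile frontier. Given $0<\ell\le h<1$, we consider the following conditions:

- (H1) If $x\le x'$, then $A_P(x)\subset A_P(x')$.
- (H2) If $P\preceq P'$, then $A_P(x)\subset A_{P'}(x)$.
- (H3) For every $P$ and almost every $x$, $\ \ell\le\mu_x(A_P(x))\le h$.

Condition (H1) is free disposability of inputs. Condition (H2) says that the benchmark does not fall when the firms produce more. In (H3), we call $w=h-\ell$ the *tolerance*.

A rule is invariant under a bijection $\varphi$ of $\mathcal Y$ if $A_{\varphi P}(x)=\varphi(A_P(x))$, where $\varphi P$ is the family of image laws. The rule is *unit-free* if it is invariant under separate rescalings of the outputs, and *symmetric* if it is invariant under their permutations. It is *ordinal* if it is invariant when each output undergoes its own increasing piecewise affine bijection of $(0,\infty)$.

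**Performance measures:** A *monotone score* assigns to every process a function $a_P(x,y)\in[0,1]$ that is nondecreasing in $y$, and nonincreasing in $x$ and in $P$. One example is the Shephard output distance to the free disposal hull of the support, capped at 1. Another is $\alpha$, when the inputs are independent.

The *size bias* of a score is the smallest $\varepsilon$ such that, for every $P$ and almost every $x$,

$$\big|\mu_x\{y:a_P(x,y)\le u\}-u\big|\le\varepsilon\qquad\text{for all }u\in[0,1].$$

Zero bias combines the last criterion of KOKIC *et al.* [1997] with the uniformity sought by ARAGON *et al.* [2006]. For each $u$, the sets $\{y:a_P(x,y)\le u\}$ form a frontier rule. A score is unit-free, symmetric or ordinal when all these rules are.

**Index ranks:** An *index* is a nondecreasing function $g:\mathcal Y\to\mathbb R$ such that $g(y)<g(z)$ whenever $y<z$. Its level sets meet each ray at most once, so they are null. Two indices are *equivalent* if they order almost every pair $(y,z)$ in the same way. Put

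$$r_g(\mu,y)=\mu\{z:g(z)\le g(y)\}.$$

By Fubini's theorem, equivalent indices give the same rank to almost every $y$. Clearly $r_g(\mu_x,y)$ is a monotone score with zero bias. We want to know what else is possible.

## 3 Main Results

**One quantile frontier:** The first theorem uses calibration at one order only.

THEOREM 3.1. *Let a frontier rule satisfy (H1)-(H3) with*

$$w<\min(\ell,1-h).\tag{1}$$

*Then there is an index $g$ such that, for every process $P$ and almost every $x$, with $\mu=\mu_x$ and $A=A_P(x)$:*

*(i) almost every $y$ with $r_g(\mu,y)<\ell$ and $\mu\{z\ge y\}>w$ belongs to $A$;*

*(ii) almost every $y$ with $r_g(\mu,y)>h$ and $\mu\{z\le y\}>w$ lies outside $A$;*

*(iii) the set $D=\{y:r_g(\mu,y)\le\mu(A)\}$ satisfies $\mu(A\setminus D)=\mu(D\setminus A)\le w$.*

*Properties (i) and (ii) determine $g$ up to equivalence. If the rule is unit-free, one may take $g(y)=\prod_jy_j^{\omega_j}$, with $\omega_j\ge0$ and $\sum_j\omega_j=1$. If it is ordinal, one may take $g(y)=y_j$ for some $j$.*

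The index depends neither on the process nor on the inputs. The rule is free only for firms whose index rank lies in $[\ell,h]$, and for firms that dominate, or are dominated by, a proportion at most $w$ of their peers.

The theorem is sharp for every $q\ge2$. Let $F_j$ be the $j$th marginal distribution function of $\mu_x$. The rule

$$A_P(x)=\{y:F_1(y_1)\le\ell\ \text{ or }\ F_2(y_2)\le w\}$$

satisfies (H1)-(H3), and (i)-(ii) hold with $g=y_1$. Let $(Y_1,Y_2)$ have mass $w$ on $(2,3)\times(0,1)$ and mass $1-w$ on $(0,1)\times(2,3)$. Under (1), this gives equality in (iii).

Suppose now that (1) fails. If $w\ge\ell$, take the sets $\{\min(F_1,F_2)\le\ell\}$. If $w\ge1-h$, take the sets $\{\max(F_1,F_2)\le h\}$. In each case we obtain an ordinal rule satisfying (H1)-(H3), for which (i)-(iii) hold both with $g=y_1$ and with $g=y_2$. Hence (1) is exactly the range in which uniqueness is guaranteed.

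**Scores:** The indices attached to different orders have to agree, which gives the following classification.

THEOREM 3.2. *Let $a$ be a monotone score with size bias $\varepsilon<1/6$. Then there is an index $g$ such that, for every $P$ and almost every $x$, with $\mu=\mu_x$:*

*(i) for almost every $y$ with $\mu\{z\le y\}>2\varepsilon$ and $\mu\{z\ge y\}>2\varepsilon$,*

$$|a_P(x,y)-r_g(\mu,y)|\le3\varepsilon,$$

*and the bound improves to $\varepsilon$ when $3\varepsilon\le a_P(x,y)\le1-3\varepsilon$;*

*(ii) for every $u\in[0,1]$, the sets $\{a_P(x,\cdot)\le u\}$ and $\{r_g(\mu,\cdot)\le u\}$ differ by a set of $\mu$-measure at most $7\varepsilon$.*

*In particular, if $\varepsilon=0$, then $a_P(x,\cdot)=r_g(\mu,\cdot)$ holds $\mu$-almost surely. The index may be taken Cobb-Douglas if $a$ is unit-free, and equal to one output if $a$ is ordinal.*

With several outputs, zero bias therefore conflicts with the requirement that the best firms score close to 1.

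COROLLARY 3.3. *Let $q\ge2$, let $a$ be a monotone score with zero bias, and let $\delta>0$. There are a simplex $\Delta=\{y:\sum_jy_j/L_j\le1\}$ and a point $z$ of its efficient face with the following property. In every process, at almost every $x$ where $\mu_x$ is uniform on $\Delta$, we have $a_P(x,y)\le\delta$ for all $y<z$.*

**Rules that treat the outputs alike:** Scores built from dominance probabilities, such as $\alpha$, are ordinal and symmetric. For frontier rules with these two properties we can determine all attainable calibrations.

THEOREM 3.4. *Let $q\ge2$. An ordinal symmetric frontier rule satisfying (H1)-(H3) exists if and only if*

$$w\ge(q-1)\min(\ell,1-h).$$

*Consequently, every ordinal symmetric monotone score has size bias at least $\dfrac{q-1}{2(q+1)}$.*

For instance, with four outputs, a rule of this kind that always leaves at least 5% of the firms beyond its frontier cannot guarantee any upper bound below 20%. As $q$ grows, the bound for scores tends to $1/2$, which is the bias obtained by giving every firm the score $1/2$.

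## 4 Practical Aspects

**Free disposability:** One may wish to define a rule only for processes in which the support of each $\mu_x$ is a lower set. Theorems 3.1 and 3.2 remain valid on this smaller domain, with the same constants (Lemma A.7).

**Comparison with firms of the same size:** Suppose that $a_P(x,y)=\Phi(\mu_x,y)$. Any two laws $\mu\preceq\nu$ occur together in a two-valued process, so monotonicity in $P$ follows from monotonicity in $x$. Suppose also that, in every process, the law of the score is the same at all input levels. Since any two members of $\mathcal L$ have a common upper bound, this law is then the same for all $\mu$. If its distribution function $G$ is continuous, $G\circ\Phi$ has zero bias. For such scores, Theorem 3.2 thus needs only monotonicity in $(x,y)$, the absence of ties, and the last criterion of KOKIC *et al.* [1997].

**Choice of the index:** One can obtain zero bias by ranking firms on an index $g_P$ fitted to the process. By Theorem 3.2, either this score agrees with the rank of a fixed index, or some firm's score rises when its competitors produce more.

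**Estimation:** Once $g$ is chosen, the target is the conditional distribution function of the scalar $g(Y)$ given $X=x$, which is monotone in $x$. It can be estimated by isotonic distributional regression (HENZI, ZIEGEL and GNEITING [2021]). The number of outputs plays no further role. The conditioning is on $X=x$, however, so the root-$n$ theory available for $\alpha$ does not carry over.

## 5 Illustration

### 5.1 One Output: Cobb-Douglas Model

ARAGON *et al.* [2006] simulate $Y=X^{1/2}V$, where $X$ is uniform on $(0,1)$ and $V$ is independent of $X$ with distribution function $v^3$ on $[0,1]$. With $v=y/\sqrt x$,

$$\alpha(x,y)=\int_0^1\min(1,v^3\xi^{-3/2})\,d\xi=3v^2-2v^3.$$

Hence $\mathrm{Prob}(\alpha(X,Y)\le1/2)=\mathrm{Prob}(V\le1/2)=1/8$. The score singled out by Theorem 3.2 is $v^3$.

### 5.2 Two Outputs: Recalibrating a Distribution Function

An obvious repair is to compute the joint distribution function of $\mu_x$ at $y$ and to take its rank under $\mu_x$ (see GENEST and RIVEST [2001]). The result is ordinal, symmetric and exactly uniform, so by Theorem 3.4 it cannot be monotone.

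To see the failure, let small firms be spread equally and uniformly over the three squares

$$(0,1)^2,\qquad(1,2)\times(2,3),\qquad(2,3)\times(1,2).$$

Let large firms be spread in the same way over

$$(1,1+\eta)\times(2,2+\eta),\qquad(3,4)^2,\qquad(2,3)\times(1,2).$$

The second law dominates the first. Among small firms, the score of $y=(1+\eta,2+\eta)$ tends to $1/3$ as $\eta\to0$. Among large firms it equals $2/3$. A firm can thus almost double its score by wasting inputs.

## 6 Concluding Remarks

**Weights:** For monotone rules on the domain studied here, comparability across sizes requires a trade-off between outputs that is fixed before the process is observed. A small calibration error buys only a proportionally small departure from that trade-off.

**Open issues:** Our theorems concern population quantities, and they require calibration in every process at almost every input level. They do not cover calibration on average over the inputs, or narrower models such as convex technologies. The constants in Theorem 3.1(iii) and in the first statement of Theorem 3.4 are optimal. We make no such claim for the constants $3$, $7$ and $1/6$ in Theorem 3.2.

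## APPENDIX: LEMMAS AND PROOFS

We use four elementary facts.

- (F1) The boundary of a lower set meets each ray at most once, so it is null. For nondecreasing $g$, put $g^-(y)=\sup_{z<y}g(z)$ and $g^+(y)=\inf_{z>y}g(z)$. These differ at countably many points of each ray, so $g$ is continuous almost everywhere.
- (F2) The interior of a union of lower sets is the union of their interiors. The union therefore agrees almost everywhere with a countable subunion. Taking complements gives the same conclusion for intersections.
- (F3) The componentwise maximum and minimum of finitely many independent vectors with laws in $\mathcal L$ have laws in $\mathcal L$. Finite subsets of $\mathcal L$ thus have upper and lower bounds.
- (F4) If $Y\sim\mu\in\mathcal L$, the law $\mu_{(c)}$ of $cY$ tends to $\mu$ in total variation as $c\downarrow1$.

A *part* of $\mu$ is a nonnegative measure $\sigma$ with compact support in $\mathcal Y$ such that $\mu-\sigma$ is nonnegative. Its mass is $|\sigma|$. A *local rule* is a map $B$ from $\mathcal L$ to lower sets such that $\ell\le\mu(B(\mu))\le h$, and $B(\mu)\subset B(\nu)$ whenever $\mu\preceq\nu$.

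We first extend a local rule to laws with atoms. Add to $\mathcal Y$ a least point $\bot$ and a greatest point $\top$. Let $\mathcal M$ be the set of probability laws $\nu=\nu_0+\nu_\bot\delta_\bot+\nu_\top\delta_\top$, where $\nu_0$ has compact support in $\mathcal Y$. It is ordered by coupling, as before.

LEMMA A.1. *To every local rule $B$ one can associate lower sets $B^*(\nu)\subset\mathcal Y$, $\nu\in\mathcal M$, with the following properties. Here $I(\nu)$ is the interior of $B^*(\nu)$, and $O(\nu)$ is the interior of $\mathcal Y\setminus B^*(\nu)$.*

*(a) If $\nu\preceq\nu'$, then $B^*(\nu)\subset B^*(\nu')$. If $y<z$, then $y\in I(\nu)$ or $z\in O(\nu)$.*

*(b) $\nu(I(\nu))\le h$ and $\nu(O(\nu))\le1-\ell$.*

*(c) Let $\mu\in\mathcal L$ and $|\sigma|<1$. If $\sigma$ is a part of $\mu$, then $B^*(\sigma+(1-|\sigma|)\delta_\bot)\subset B(\mu)$. If $\sigma$ is a part of $\mu_{(c)}$ for some $c>1$, then $B(\mu)\subset B^*(\sigma+(1-|\sigma|)\delta_\top)$.*

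*(d) If $B$ is unit-free, so is $B^*$.*

PROOF: For $c>1$, obtain $\nu_0^c$ from $\nu_0$ by multiplying each output by $c^{-U_j}$, with independent $U_j$ uniform on $(0,1)$. For $\beta,\tau\in\mathcal L$, put $\nu[c,\beta,\tau]=\nu_0^c+\nu_\bot\beta+\nu_\top\tau$. This law belongs to $\mathcal L$. It increases stochastically when $c$ decreases and when $\beta$ or $\tau$ increases. Define

$$B^*(\nu)=\bigcup_{c,\tau}\ \bigcap_\beta B(\nu[c,\beta,\tau]).$$

(a) Let $(c,\tau)$ witness $y\in B^*(\nu)$. We may raise $\tau$ to the uniform law on a cube lying above the support of $\nu_0$. Given $\beta'$, choose $\beta\preceq\beta'$ supported below the supports of $(\nu_0')^c$ and $\tau$. Then

$$\nu[c,\beta,\tau]\preceq\nu'[c,\beta,\tau]\preceq\nu'[c,\beta',\tau],$$

so $y\in B^*(\nu')$. The second assertion holds for any lower set.

(b) A compact set $K\subset I(\nu)$ lies below finitely many points of $B^*(\nu)$. By (F3) they have a common witness $(c,\tau)$. Thus $K$ is contained in the lower set $B_1=B(\nu[c,\beta,\tau])$ for any $\beta$, and $\nu_0(K)\le\nu_0^c(B_1)\le h$.

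If $K\subset O(\nu)$ is compact and $c$ is close to 1, then $K/c$ lies above finitely many points outside $B^*(\nu)$. Fix $\tau$. By (F3), for some $\beta$ all these points are outside $B_1=B(\nu[c,\beta,\tau])$. Hence $\nu_0(K)\le\nu_0^c(\mathcal Y\setminus B_1)\le1-\ell$. Inner regularity gives (b).

(c) In the first case, take $\beta$ proportional to $\mu-\sigma$. Then $\nu[c,\beta,\tau]\preceq\mu$ for all $c$ and $\tau$. In the second case, take the given $c$ and $\tau$ proportional to $\mu_{(c)}-\sigma$. Then $\nu[c,\beta,\tau]\succeq\mu$ for all $\beta$.

(d) The construction commutes with rescalings. ∎

A *triple* is a vector $(b,s,t)$ with $b+s+t=1$ and $0\le s<\min(b,t)$. Condition (1) says that $(\ell,w,1-h)$ is a triple. A triple is *strict* if $b<\ell$ and $t<1-h$. Under (1), strict triples exist arbitrarily close to $(\ell,w,1-h)$. For a strict triple, Lemma A.1(b) gives

$$\nu(I(\nu))<b+s,\qquad\nu(O(\nu))<s+t.\tag{A.1}$$

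In the next three lemmas we fix a local rule and a strict triple. The *dual* of an argument reverses the order and exchanges $\bot$ with $\top$, $I$ with $O$, and $b$ with $t$. The monotonicity of $I$ and $O$, the alternative in Lemma A.1(a), and (A.1) are unchanged by this exchange.

Put $\kappa_y=b\delta_\bot+s\delta_y+t\delta_\top$. Write $y\lhd z$ if $y\in I(\kappa_z)$ and $z\in O(\kappa_y)$. Write $y\ll z$ if $y'\lhd z'$ for some $y'>y$ and $z'<z$. Both relations persist when $y$ is lowered or $z$ is raised.

LEMMA A.2. *(a) If $y\in I(\kappa_z)$ or $z\in O(\kappa_y)$, then $y'\ll z'$ for all $y'<y$ and $z'>z$.*

*(b) The relation $y\ll z$ holds when $y<z$ and fails when $z\le y$.*

*(c) The relation $\ll$ is transitive.*

PROOF: (a) Let $y\in I(\kappa_z)$ and put $\nu=b\delta_y+s\delta_z+t\delta_\top$. Since $\nu\succeq\kappa_z$, we have $y\in I(\nu)$. Then $z\notin I(\nu)$ by (A.1), and in particular $z\ne y$. Since $b\ge s$, we also have $\nu\succeq\kappa_y$. Every $z''>z$ therefore lies in $O(\nu)\subset O(\kappa_y)$, so that $y\lhd z''$. This proves the first case, and the second is dual.

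(b) We have just seen that no point $z$ lies in $I(\kappa_z)$, and dually none lies in $O(\kappa_z)$. If $y<y'<z'<z$, it follows that $y'\in I(\kappa_{z'})$, and (a) gives $y\ll z$. If $z\le y\ll z$, then $z\lhd z$, which is impossible.

(c) By (a) and the definition of $\ll$, it suffices to show that $y\lhd m\lhd z$ implies $y'\in I(\kappa_{z'})$ for all $y'<y$ and $z'>z$. For $0\le\rho\le s$, consider two statements, each asserted for all $y'<y$ and $z'>z$:

$$(\mathrm U_\rho)\qquad y'\in I\big((b-\rho)\delta_\bot+\rho\delta_m+s\delta_{z'}+t\delta_\top\big),$$

$$(\mathrm V_\rho)\qquad z'\in O\big(b\delta_\bot+s\delta_{y'}+\rho\delta_m+(t-\rho)\delta_\top\big).$$

Statement $(\mathrm U_s)$ holds, because its law dominates $\kappa_m$. Our goal is $(\mathrm U_0)$. Choose an integer $N$ such that $d=s/(2N)\le\min(b,t)-s$. We claim that $(\mathrm U_\rho)$ implies $(\mathrm V_{\rho-d})$ for $d\le\rho\le s$.

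Fix $y'<y$ and $z<z''<z'$, and put

$$\nu=(b-\rho)\delta_{y'}+\rho\delta_m+s\delta_{z''}+t\delta_\top.$$

This law dominates the law in $(\mathrm U_\rho)$ written for $z''$, so $y'\in I(\nu)$. It also dominates $\kappa_z$, so $m\in I(\nu)$. By (A.1), $z''\notin I(\nu)$, and hence $z'\in O(\nu)$.

Now lower $\nu$ as follows. Move mass $\rho-d$ from $\top$ to $y'$, which brings the mass at $y'$ to $b-d\ge s$. Keep $s$ at $y'$, $\rho-d$ at $m$ and $t-\rho+d$ at $\top$, and move the rest to $\bot$. The result is the law in $(\mathrm V_{\rho-d})$, which proves the claim.

Dually, $(\mathrm V_\rho)$ implies $(\mathrm U_{\rho-d})$; this uses $m\in O(\kappa_y)$ and $t-d\ge s$. After $2N$ steps we reach $(\mathrm U_0)$. ∎

LEMMA A.3. *There is an index $g$ such that*

$$g^+(y)<g^-(z)\ \Longrightarrow\ y\lhd z.\tag{A.2}$$

*It can be taken Cobb-Douglas if $B$ is unit-free.*

PROOF: We first find an index such that $y\ll z$ implies $g(y)\le g(z)$. Let $\lambda$ be a probability law with positive density on $\mathcal Y$, and put $g(z)=\lambda\{y:y\ll z\}$. This function is nondecreasing, and transitivity gives the implication. If $y<z$, every $m$ with $y<m<z$ satisfies $m\ll z$ but not $m\ll y$. Hence $g(y)<g(z)$.

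If $B$ is unit-free, there is a set $C\subset\mathbb R^q$ such that $y\ll z$ if and only if $\log z-\log y\in C$. By Lemma A.2, $C$ is nonempty, closed under addition, and contains no vector $v\le0$. Its convex hull misses the open negative orthant. Otherwise we could take rational coefficients and clear denominators to obtain a negative element of $C$. Separation gives $\omega\ne0$ such that $\omega\cdot v'\le\omega\cdot v$ for all $v'<0$ and $v\in C$. This forces $\omega\ge0$ and $\omega\cdot v\ge0$ on $C$. Normalize $\omega$ and take $g(y)=\prod_jy_j^{\omega_j}$.

Now suppose that $y\lhd z$ fails. If $y\notin I(\kappa_z)$, every point strictly above $y$ lies in $O(\kappa_z)$. If $z\notin O(\kappa_y)$, every point strictly below $z$ lies in $I(\kappa_y)$. In both cases Lemma A.2(a) gives $z'\ll y'$ for all $z'<z$ and $y'>y$. Hence $g^-(z)\le g^+(y)$. ∎

LEMMA A.4. *Let $g$ be an index satisfying (A.2), and let $\mu\in\mathcal L$.*

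*(a) Almost every $y$ with $r_g(\mu,y)<b$ and $\mu\{z\ge y\}>s$ lies in $B(\mu)$.*

*(b) Almost every $y$ with $r_g(\mu,y)>1-t$ and $\mu\{z\le y\}>s$ lies outside $B(\mu)$.*

*(c) If $A\subset B(\mu)$ is a lower set with $\mu(A)>b$, and $D=\{g\le\gamma\}$, then $\min\{\mu(A\setminus D),\mu(D\setminus A)\}\le s$.*

PROOF: (a) Let $y$ be a continuity point of $g$ satisfying the hypotheses, and suppose that $y\notin B(\mu)$. For $y'>y$ close to $y$, we have $\mu\{z\ge y'\}>s$ and $\mu\{g^->g^+(y')\}>s+t$. So $\mu$ has a part $\sigma_1+\sigma_2$, where $\sigma_1$ has mass $s$ and is carried by the first set, and $\sigma_2$ has mass $t$ and is carried by the second. Put

$$\nu=b\delta_\bot+s\delta_{y'}+\sigma_2\ \preceq\ b\delta_\bot+\sigma_1+\sigma_2.$$

Lemma A.1 gives $y\notin B^*(\nu)$, so $y'\in O(\nu)$. Also $\nu\preceq\kappa_{y'}$, so $O(\nu)$ carries $\sigma_2$ by (A.2). Thus $\nu(O(\nu))\ge s+t$, contradicting (A.1).

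(b) Let $y\in B(\mu)$ be a continuity point satisfying the hypotheses. Take $y'<y$ close to $y$, and then $c>1$ close to 1. By (F4), $\mu_{(c)}$ has a part $\sigma_1+\sigma_2$, with $\sigma_1$ of mass $s$ on $\{z\le y'\}$ and $\sigma_2$ of mass $b$ on $\{g^+<g^-(y')\}$. Put $\nu=\sigma_2+s\delta_{y'}+t\delta_\top$. Lemma A.1 gives $y\in B^*(\nu)$, so $y'\in I(\nu)$. Also $\nu\succeq\kappa_{y'}$, so $I(\nu)$ carries $\sigma_2$. This contradicts (A.1).

(c) Suppose that both masses exceed $s$. By (F4), for some $c>1$ the law $\mu_{(c)}$ has a part $\sigma_0+\sigma_1+\sigma_2$, where $\sigma_1$ has mass $s$ on $A\setminus D$, $\sigma_0$ has mass $b-s$ on $A$, and $\sigma_2$ has mass $s$ on $D\setminus A$. Put

$$\nu_1=\sigma_0+\sigma_1+\sigma_2+t\delta_\top.$$

By Lemma A.1(c) and (F1), $I(\nu_1)$ carries $\sigma_0+\sigma_1$. By (A.1), it cannot also carry $\sigma_2$. Using (F1) again, we find a continuity point $z$ of $g$ in $D\cap O(\nu_1)$. Put

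$$\nu_2=b\delta_\bot+\sigma_1+t\delta_z.$$

Since $\nu_2\preceq\nu_1$, we have $z\in O(\nu_2)$. Since $t\ge s$, we also have $\nu_2\preceq\kappa_z$. Now $g^->\gamma\ge g^+(z)$ holds $\sigma_1$-almost everywhere, so $O(\nu_2)$ carries $\sigma_1$ by (A.2). Thus $\nu_2(O(\nu_2))\ge s+t$, contradicting (A.1). ∎

LEMMA A.5. *Let $(b,s,t)$ be any triple and let $g,g'$ be indices. Suppose that for every $\mu\in\mathcal L$ there is a set which, in place of $B(\mu)$, satisfies Lemma A.4(a) for $g$ and Lemma A.4(b) for $g'$. Then $g$ and $g'$ are equivalent.*

PROOF: Otherwise a non-null set of pairs is ordered oppositely by the two indices. Using rational thresholds, we find compact sets $E,E'$ of positive measure such that $g(y)<g(z)$ and $g'(y)>g'(z)$ for all $y\in E$ and $z\in E'$.

Choose $b'\in(s,b)$ and $t'\in(s,t)$. Let $\mu$ spread mass $1-b'-t'$ uniformly on $E'$, mass $b'$ on a cube strictly below $E\cup E'$, and mass $t'$ on a cube strictly above it. Every $y\in E$ dominates, and is dominated by, a mass greater than $s$. Moreover $r_g(\mu,y)=b'<b$ and $r_{g'}(\mu,y)=1-t'>1-t$. So almost every $y\in E$ lies both inside and outside the given set, which is absurd. ∎

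Two consequences will be needed.

First, up to equivalence, the index of Lemma A.3 does not depend on the strict triple. Indeed, from two strict triples we obtain a third by taking the larger $b$ and the larger $t$. Conclusions (a) and (b) of Lemma A.4 for the third imply those for each of the first two, so Lemma A.5 applies. All three conclusions of Lemma A.4 are preserved under equivalence. A single index, the *index of $B$*, therefore satisfies them for all strict triples.

Second, if two local rules satisfy $B(\mu)\subset B'(\mu)$ for all $\mu$, their indices are equivalent. This is Lemma A.5, applied to the sets $B(\mu)$.

LEMMA A.6. *Assume (H1)-(H3) and fix $x_0$. Let $\bar\mu$ be the constant process with value $\mu$, and define*

$$B^0(\mu)=A_{\bar\mu}(x_0),$$

$$B^+(\mu)=\bigcup\{A_P(x_0):\mu_x\preceq\mu\text{ for some }x>x_0\},$$

$$B^-(\mu)=\bigcap\{A_P(x_0):\mu_x\succeq\mu\text{ for some }x<x_0\}.$$

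*These are local rules, and $B^-\subset B^0\subset B^+$.*

PROOF: Monotonicity and the inclusions are immediate. It remains to show that $\mu(B^+(\mu))\le h$ and $\mu(B^-(\mu))\ge\ell$.

Take finitely many processes $P_i=(\mu^i_x)$ occurring in the union. There is $x_1>x_0$ such that $\mu^i_{x_1}\preceq\mu$ for all $i$. Let $Q$ equal $\mu$ for $x\le x_1$. For other $x$, let it be the law of the maximum of independent draws from $\mu$ and the $\mu^i_x$. Then $Q$ is a process dominating every $P_i$. Choose $x_0<x<x_1$ at which (H3) holds for $Q$. The set $A_Q(x)$ contains every $A_{P_i}(x_0)$ and has $\mu$-measure at most $h$. By (F2), $\mu(B^+(\mu))\le h$.

For $B^-$, take $x_1<x_0$, let $Q$ equal $\mu$ for $x\ge x_1$, and use minima elsewhere. ∎

PROOF OF THEOREM 3.1: The three local rules of Lemma A.6 are nested. By (H1), so are the rules $B^0$ at two comparable input levels, and any two input levels have a common upper bound. All these rules therefore have equivalent indices. Let $g$ be the index of one rule $B^0$. It can be taken Cobb-Douglas in the unit-free case.

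Fix $P$. For rational $y$, the function $x\mapsto\mu_x\{z\le y\}$ is monotone, hence continuous almost everywhere. So, for almost every $x_0$, (H3) holds at $x_0$ and $\mu_x$ tends weakly to $\mu=\mu_{x_0}$ as $x\to x_0$. By (F1), the masses of lower sets, upper sets and their intersections then converge. Take sequences $x_k'<x_0<x_k$ tending to $x_0$. With $A=A_P(x_0)$,

$$B^-(\mu_{x_k'})\subset A\subset B^+(\mu_{x_k}).$$

Take also a sequence of strict triples tending to $(\ell,w,1-h)$.

If $y$ satisfies the hypotheses of (i), it satisfies those of Lemma A.4(a) for one of these triples and for $\mu_{x'_k}$ with $k$ large. Only countably many null sets are involved, so (i) follows. Likewise, Lemma A.4(b) for $B^+$ gives (ii).

In (iii), $D$ is a sublevel set of $g$ and $\mu(D)=\mu(A)$, so the two differences have equal mass. If this mass exceeded $w$, Lemma A.4(c) would fail for $B^+$, for one of our triples and for $\mu_{x_k}$ with $k$ large.

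Uniqueness follows from Lemma A.5, applied to constant processes and the triple $(\ell,w,1-h)$.

Finally, an ordinal rule is unit-free, so we may take $g=\prod_jy_j^{\omega_j}$. Suppose that two weights, say $\omega_1$ and $\omega_2$, are positive. Let $\varphi$ replace $y_1$ by $\max(y_1,2y_1-1)$. By invariance, $g\circ\varphi$ also satisfies (i) and (ii). But the gradients of $g$ and $g\circ\varphi$ at $(2,\dots,2)$ are not proportional, so these indices order an open set of pairs oppositely. This contradicts uniqueness. ∎

PROOF OF THEOREM 3.2: For $u\in J=(3\varepsilon,1-3\varepsilon)$, the rule $\{a\le u\}$ satisfies (H1)-(H3) and (1), with $\ell=u-\varepsilon$ and $h=u+\varepsilon$. Let $g_u$ be its index. If $u<v$ are close to a given point of $J$, then $(u-\varepsilon,\ v-u+2\varepsilon,\ 1-v-\varepsilon)$ is a triple. Since $\{a\le u\}\subset\{a\le v\}$, Lemma A.5 shows that $g_u$ and $g_v$ are equivalent. As $J$ is connected, every $g_u$ is equivalent to $g=g_{1/2}$.

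Fix $P$, and take $x$ at which the bias bound holds and the conclusions of Theorem 3.1 hold for all rational $u\in J$. Write $a=a_P(x,y)$ and $r=r_g(\mu,y)$.

(i) The hypotheses on $y$ give $2\varepsilon<r<1-2\varepsilon$ and, by monotonicity and the bias bound, $\varepsilon<a<1-\varepsilon$. Suppose that $a>r+\varepsilon$. By Theorem 3.1(i), for almost every such $y$ the interval $(r+\varepsilon,a)$ contains no rational point of $J$. Since $r+\varepsilon>3\varepsilon$, this forces $r+\varepsilon\ge1-3\varepsilon$. Hence $a>1-3\varepsilon$ and $a-r<3\varepsilon$. In the same way, $a<r-\varepsilon$ forces $a<3\varepsilon$ and $r-a<3\varepsilon$.

(ii) For rational $u\in J$, Theorem 3.1(iii) bounds the measure of the symmetric difference by $4\varepsilon+\varepsilon$. Limits from the right extend this to all $u\in J$. For $u\le3\varepsilon$, the two sets have measures at most $4\varepsilon$ and $3\varepsilon$. For $u\ge1-3\varepsilon$, the same holds for their complements.

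The remaining assertions follow from (ii) and Theorem 3.1. ∎

PROOF OF COROLLARY 3.3: Let $g$ be given by Theorem 3.2. For large $K$, put $z=(1,K,1,\dots,1)$ and $z'=(K,1,\dots,1)$. Relabeling the first two outputs if necessary, assume that $g(z)\le g(z')$. For $L>q$, take $L_j=L$ when $j\ne2$, and $L_2=K/(1-(q-1)/L)$. Then $z$ lies on the efficient face of $\Delta$.

The uniform law $\mu$ on $\Delta$ satisfies $\mu\{y_j\le c\}\le qc/L_j$. No $y>z'$ has $g(y)\le g(z)$, so

$$r_g(\mu,z)\le q/K+q(K+q)/L.$$

This is at most $\delta$ for suitable $K$ and $L$. If $y<z$, the box between $y$ and $z$ has positive $\mu$-measure. It thus contains a point where the score equals $r_g(\mu,\cdot)$, and monotonicity gives $a_P(x,y)\le\delta$. ∎

PROOF OF THEOREM 3.4: If $w\ge(q-1)\ell$, use the sets $\{\min_jF_j(y_j)\le\ell\}$, whose mass lies in $[\ell,q\ell]$. If $w\ge(q-1)(1-h)$, use the sets $\{\max_jF_j(y_j)\le h\}$, whose mass lies in $[1-q(1-h),h]$.

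Conversely, suppose that a rule exists with $w<(q-1)\min(\ell,1-h)$, and let $B=B^0$. For small $\delta>0$, the numbers $b=\ell-\delta$, $t=1-h-\delta$ and $m=(w+2\delta)/(q-1)$ satisfy $m\le\min(b,t)$.

Let $C_1=\prod_{j=1}^q(j,j+1)$, and let $C_2,\dots,C_q$ be its images under cyclic shifts of the coordinates. Let $\pi_i$, $\beta$ and $\tau$ be the uniform laws on $C_i$, $(0,1)^q$ and $(q+1,q+2)^q$. Put

$$\mu^-=b\beta+m\sum_i\pi_i+(t-m)\tau,\qquad\mu^+=(b-m)\beta+m\sum_i\pi_i+t\tau.$$

If the lower set $B(\mu^-)$ missed every $C_i$, its mass would be at most $b<\ell$. If $B(\mu^+)$ contained every $C_i$, its mass would be at least $1-t>h$. By symmetry, there are therefore points $z\in C_1\cap B(\mu^-)$ and $y\in C_1\setminus B(\mu^+)$.

Let $\varphi_j$ be an increasing piecewise affine bijection that is the identity outside $(j,j+1)$ and sends $y_j$ to $z_j$. The map $\varphi=(\varphi_1,\dots,\varphi_q)$ preserves $C_1$ and fixes all the other boxes pointwise. We pass from $\mu^-$ to $\varphi\mu^+$ by moving $m\pi_1$ up to $m\tau$, and $m\beta$ up to $m\,\varphi\pi_1$. Hence

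$$z\in B(\mu^-)\subset B(\varphi\mu^+)=\varphi(B(\mu^+)).$$

This gives $y\in B(\mu^+)$, a contradiction.

For a score with bias $\varepsilon<1/2$, apply this result to the rule $\{a\le1/2\}$. It gives $2\varepsilon\ge(q-1)(1/2-\varepsilon)$, which is the stated bound. For $\varepsilon\ge1/2$ the bound is trivial. ∎

LEMMA A.7. *Call a process disposable if the support in $\mathcal Y$ of each $\mu_x$ is a lower set. Theorems 3.1 and 3.2 hold for rules and scores defined only on disposable processes.*

PROOF: For any process $P$, let $\tilde A_P(x)$ be the union of the sets $A_Q(x)$ over all disposable $Q\preceq P$. This extends the rule, and it preserves (H1), (H2) and the invariances. We check (H3).

Let $T\mu$ be the law of $(U_jY_j)_j$, where $Y\sim\mu$ and the $U_j$ are independent and uniform on $(0,1)$. Its support is a lower set containing that of $\mu$. Given disposable processes $Q_1,\dots,Q_n\preceq P$, let $\tau_x$ be the law of the maximum of independent draws from $T\mu_x$ and from the $Q_i$ at $x$. Its support is again a lower set containing that of $\mu_x$. Hence

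$$Q=\big((1-\eta)\mu_x+\eta\tau_x\big)_x$$

is a disposable process. It dominates every $Q_i$ and is within $\eta$ of $P$ in total variation at each $x$.

For $n=0$ we have $Q\preceq P$, and letting $\eta\to0$ gives the lower bound in (H3). For general $n$, the same limit gives $\mu_x(\bigcup_iA_{Q_i}(x))\le h$ for almost every $x$. Now apply (F2) to the sets $\{(x,y):y\in A_Q(x)\}$, with the order on inputs reversed. Together with Fubini's theorem, this gives the upper bound.

Theorem 3.1 thus applies to $\tilde A$. Lemma A.5 also holds on the smaller domain, since its strict inequalities survive when $\mu$ is replaced by $(1-\eta)\mu+\eta T\mu$ with $\eta$ small. This gives uniqueness, and the proof of Theorem 3.2 is unchanged. ∎
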